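# SPFL in One Lemma: A Short Convergence Proof for Sequential Updates with Parallel Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

**S**equential updates with **P**arallel aggregation **F**ederated **L**earning (**SPFL**) sends a model around the clients from every possible starting client and averages the results. Its main theorem, due to Liang et al., gives convergence bounds for strongly convex, general convex and non-convex objectives. We derive all three cases from one elementary second-moment lemma with a free reference point. Placing this point at a minimizer gives the convex cases, and placing it at the current model gives the non-convex case. The bounds hold for every admissible learning rate and have smaller numerical constants. The printed convex bounds contain a stray factor $1/K$ in the heterogeneity term, where $K$ is the number of local steps. We show that this factor makes the strongly convex statement false, and we prove the form that appears in the original recursion and corollary.

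## 1 Introduction

In Federated Learning (FL), several clients train one model while keeping their data. Parallel Federated Learning (PFL) averages models that were trained on one client each [2]. Sequential Federated Learning (SFL) passes a single model from client to client [3]. Liang et al. [1] combine the two in SPFL: with $M$ clients, they run $M$ sequential passes from different starting clients and average the outputs. Their Theorem 1 states that the leading noise term is then $M$ times smaller than in the bound for SFL.

Their analysis has thirteen lemmas, a few of which serve only to tune the learning rate. It computes exact moments of partial sums under sampling without replacement. It also expands sums of gradients into four terms three times: for the convex update, for the convex client drift and for the non-convex client drift. **Can one estimate do all of this work?**

It can. We choose one gradient evaluation of the round uniformly at random, and compare it with the same client's gradient at a reference point $z$. Let $H$ be the mean squared difference. Both the client drift and the global update are bounded in terms of $H$ by expanding a square, since the remaining terms are non-positively correlated. For $z=w^*$, convexity supplies a negative multiple of $H$ that cancels the positive ones. For $z$ equal to the current model, smoothness shows that $H$ is small.

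Our contributions are the following.

- We prove the convergence theorem for SPFL from one lemma and two textbook inequalities. The complete proof is in Appendices A and B.
- We obtain smaller numerical constants on a wider range of learning rates. The same argument gives the known bounds for SFL.
- We show that the printed heterogeneity term of the convex cases needs a correction (Appendix C).

## 2 Related Work

### 2.1 Parallel and Sequential Federated Learning

Karimireddy et al. [5] analyze PFL by combining a one-round inequality, a bound on the client drift and a weighted telescoping sum. We keep the last of these, which also appears in Stich [6]. Li and Lyu [3, 4] carry this scheme over to SFL, and Liang et al. [1] adapt their argument to SPFL. We know of no other proof of the SPFL theorem.

However, the non-convex argument in [1] has a gap. Its Eq. (65) bounds $\|\nabla\mathcal L_m(x)-\nabla\mathcal L(w)\|$ by $L\|x-w\|$, which fails at $x=w$ for heterogeneous clients. Our proof does not use this step.

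### 2.2 Random Reshuffling

Random reshuffling is the case of one pass, one local step and exact gradients. Its analyses by Mishchenko et al. [7] and Nguyen et al. [8] are the closest to ours in technique. We take two ideas from them: retaining the co-coercivity term to absorb gradient differences, and using strong convexity only for the average objective. Our convex step adapts in particular [8, Lemma 7].

The negative correlation we use is the first step of the usual variance formula for sampling without replacement. A free comparison point occurs in the convex analysis of Liu and Zhou [9]. Treating gradients at shifted points as an inexact gradient goes back at least to Devolder et al. [10]. Recent results allow much larger learning rates for convex reshuffling [11, 12]; see the survey [13].

These reshuffling results do not cover noisy local steps on parallel passes. Moreover, [7, 8] use separate drift estimates for convex and non-convex objectives. Our simplification is to obtain every drift and update estimate from one decomposition that does not involve convexity.

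## 3 Method

We fix the assumptions and the update rule, and then state the theorem and compare it with that of [1].

### 3.1 Preliminaries

The objective is $\mathcal L=\frac1M\sum_{m=1}^M\mathcal L_m$ on $\mathbb R^d$, and it is bounded below by $\mathcal L^*$. In the convex cases, each $\mathcal L_m$ is convex and $\mathcal L$ has a minimizer $w^*$. In the strongly convex case, $\mathcal L$ is also $\mu$-strongly convex. The heterogeneity at a point $z$ is

$$\zeta_z^2:=\frac1M\sum_{m=1}^M\|\nabla\mathcal L_m(z)-\nabla\mathcal L(z)\|^2 .$$

In the convex cases we write $\zeta_*^2:=\zeta_{w^*}^2=\frac1M\sum_m\|\nabla\mathcal L_m(w^*)\|^2$.

**Assumption 1.** Each $\nabla\mathcal L_m$ is $L$-Lipschitz.

**Assumption 2.** Every local step uses a fresh, independent sample. The resulting stochastic gradient of client $m$ at $x$ has mean $\nabla\mathcal L_m(x)$ and variance at most $\sigma^2$.

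**Assumption 3** (non-convex case only). For all $z$, we have $\zeta_z^2\le\beta^2\|\nabla\mathcal L(z)\|^2+\zeta^2$.

### 3.2 Sequential updates with Parallel aggregation

As in the analysis of [1, Appendix G and Lemma 7], each round draws a fresh uniform permutation $\pi$ of the clients. Its cyclic rotations $\pi^1,\dots,\pi^M$ are then uniform as well. Pass $n$ visits the clients in the order $\pi^n$ and takes $K$ steps on each.

Put $N:=MK$ and $\tilde\eta:=N\eta$. For $0\le t<N$, step $t$ of pass $n$ uses client $i_t^n:=\pi^n_{\lfloor t/K\rfloor+1}$. Let $g_t^n$ be that client's stochastic gradient at the current point $x_t^n$. Round $r$ is

$$x_0^n=w^{(r)},\qquad x_{t+1}^n=x_t^n-\eta g_t^n,\qquad w^{(r+1)}=\frac1M\sum_{n=1}^Mx_N^n=w^{(r)}-\frac{\tilde\eta}{MN}\sum_{n,t}g_t^n. \tag{1}$$

This is update (4) of [1].

### 3.3 Convergence analysis of SPFL

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $R\ge1$. For weights $\theta_r$, put $W_R=\sum_{r=0}^R\theta_r$ and $\bar w^{(R)}=\frac1{W_R}\sum_{r=0}^R\theta_rw^{(r)}$. Write $\mathcal A=\|w^{(0)}-w^*\|$ and $\mathcal B=\mathcal L(w^{(0)})-\mathcal L^*$.*

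***Strongly convex:*** *For every $\tilde\eta$ with $\frac1{\mu R}\le\tilde\eta\le\frac1{3L}$, and $\theta_r=(1-\frac{\mu\tilde\eta}2)^{-(r+1)}$,*

$$\mathbb E\big[\mathcal L(\bar w^{(R)})-\mathcal L(w^*)\big]\le\frac32\mu\mathcal A^2e^{-\mu\tilde\eta R/2}+\frac{2\tilde\eta\sigma^2}{M^2K}+\frac{L\tilde\eta^2\sigma^2}{MK}+\frac{L\tilde\eta^2\zeta_*^2}{M}. \tag{2}$$

***General convex:*** *For every $0<\tilde\eta\le\frac1{3L}$, and $\theta_r=1$,*

$$\mathbb E\big[\mathcal L(\bar w^{(R)})-\mathcal L(w^*)\big]\le\frac{\mathcal A^2}{\tilde\eta R}+\frac{2\tilde\eta\sigma^2}{M^2K}+\frac{L\tilde\eta^2\sigma^2}{MK}+\frac{L\tilde\eta^2\zeta_*^2}{M}. \tag{3}$$

***Non-convex:*** *Under Assumption 3, for every $0<\tilde\eta\le\frac1{6L\sqrt{1+\beta^2/M}}$,*

$$\min_{0\le r\le R}\mathbb E\|\nabla\mathcal L(w^{(r)})\|^2\le\frac{2\mathcal B}{\tilde\eta R}+\frac{2L\tilde\eta\sigma^2}{M^2K}+\frac{12L^2\tilde\eta^2\sigma^2}{5MK}+\frac{12L^2\tilde\eta^2\zeta^2}{5M}. \tag{4}$$

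These ranges contain those of [1], whose upper limits are $\frac1{6L}$ in the convex cases and $\frac1{6L(1+\beta)}$ in the non-convex case. Table 1 compares the bounds.

Table 1: Coefficients of the four terms in (2)–(4), in order.

| Case | Theorem 1 of [1], as printed | This paper |
|---|---|---|
| Strongly convex | $9/2,\ 12,\ 18,\ 18/K$ | $3/2,\ 2,\ 1,\ 1$ |
| General convex | $3,\ 12,\ 18,\ 18/K$ | $1,\ 2,\ 1,\ 1$ |
| Non-convex | $3,\ 3,\ 27/8,\ 27/8$ | $2,\ 2,\ 12/5,\ 12/5$ |

**The entries $18/K$ should read $18$.** The recursion (58) of [1] gives $18$, and the extra $K$ first appears in the constant $c_2$ defined just below it. It is absent from Corollary 1 and Table 1 of [1].

Theorem 1 thus implies all three corrected bounds for every $K$, and all three printed bounds for $K\le18$. Appendix C shows that the printed strongly convex statement is false for large $K$. It also proves the printed general convex statement, which asks only for one suitable learning rate.

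## 4 Conclusion

The three convergence bounds for SPFL follow from one lemma, applied at the minimizer or at the current model. The proof also separates the two sources of the gain in $M$. The random client order produces the factor $1/M$ in the heterogeneity term. The $M^2K$ independent samples of a round produce the leading noise term.

## A Technical Lemma

### A.1 Basic Inequalities

If $\nabla f$ is $L$-Lipschitz, then for all $x,y$ [14, Lemma 1.2.3]

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2. \tag{5}$$

If $f$ is also convex, then [14, Theorem 2.1.5]

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2. \tag{6}$$

### A.2 Bounding the client drift and the global update

Condition on the start of round $r$, and write $w=w^{(r)}$ and $w^+=w^{(r+1)}$. Choose one of the $MN$ pairs $(n,t)$ uniformly and independently of everything else. Set $X=x_t^n$ and $I=i_t^n$, and let expectations include this choice. Then $I$ is a uniform client, and (1) gives

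$$\mathbb E[w^+-w]=-\tilde\eta\,\mathbb E\,\nabla\mathcal L_I(X). \tag{7}$$

We do not assume that $I$ and $X$ are independent. All second moments below are finite, by induction on the steps and Assumptions 1 and 2.

**Lemma 1.** *Let $z$ be any point fixed at the start of the round. Put $h=\nabla\mathcal L_I(X)-\nabla\mathcal L_I(z)$ and $H=\mathbb E\|h\|^2$. Then*

$$\mathbb E\|X-w\|^2\le\tilde\eta^2\Big(H+\|\nabla\mathcal L(z)\|^2+\frac{\sigma^2}{MK}+\frac{\zeta_z^2}{M}\Big), \tag{8}$$

$$\mathbb E\|w^+-w\|^2\le2\tilde\eta^2\Big(H+\|\nabla\mathcal L(z)\|^2+\frac{\sigma^2}{M^2K}\Big). \tag{9}$$

*Proof.* Put $u_m=\nabla\mathcal L_m(z)-\nabla\mathcal L(z)$. Let $h_t^n$ be the value of $h$ at step $(n,t)$, and let $\varepsilon_t^n=g_t^n-\nabla\mathcal L_{i_t^n}(x_t^n)$. Then

$$g_t^n=h_t^n+\big[\nabla\mathcal L(z)+\varepsilon_t^n+u_{i_t^n}\big].$$

Given $\pi$, the errors $\varepsilon_t^n$, listed pass by pass, are martingale differences. Since $\sum_mu_m=0$, each $u_{\pi_j^n}$ has mean zero, and $\mathbb E\langle u_{\pi_j^n},u_{\pi_l^n}\rangle=-\zeta_z^2/(M-1)$ for $j\ne l$. Hence, when either bracket below is squared, *every cross term has non-positive expectation*.

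Fix $(n,t)$. Of its first $t$ steps, pass $n$ spends a deterministic number $k_j\le K$ on its $j$-th client, and $\sum_jk_j^2\le tK$. We have

$$\frac{w-x_t^n}{\eta}=\sum_{s<t}h_s^n+\Big[t\nabla\mathcal L(z)+\sum_{s<t}\varepsilon_s^n+\sum_jk_ju_{\pi_j^n}\Big].$$

By $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ and Cauchy–Schwarz,

$$\mathbb E\|x_t^n-w\|^2\le2\eta^2t\Big(\sum_{s<N}\mathbb E\|h_s^n\|^2+N\|\nabla\mathcal L(z)\|^2+\sigma^2+K\zeta_z^2\Big).$$

The sum over $s$ averages to $NH$ over $n$, and $t$ averages to at most $N/2$. This gives (8).

Over a whole round the $u_m$ cancel, so

$$\frac{w-w^+}{\tilde\eta}=\frac1{MN}\sum_{n,t}h_t^n+\Big[\nabla\mathcal L(z)+\frac1{MN}\sum_{n,t}\varepsilon_t^n\Big].$$

The two terms have second moments at most $H$ and $\|\nabla\mathcal L(z)\|^2+\sigma^2/(MN)$, respectively. This gives (9). ∎

## B Proofs of Theorem 1

In each case, $C$ denotes the sum of the last three terms of the bound to be proved.

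### B.1 Strongly Convex Case

Take $z=w^*$, so that $\nabla\mathcal L(z)=0$. For $f=\mathcal L_I$ and $x=X$, subtract (6) at $y=w^*$ from (5) at $y=w$. Since $I$ is uniform, taking expectations gives

$$\Delta:=\mathcal L(w)-\mathcal L(w^*)\le\mathbb E\langle\nabla\mathcal L_I(X),w-w^*\rangle+\frac L2\mathbb E\|X-w\|^2-\frac H{2L}.$$

Expanding the square and using (7), we obtain

$$\mathbb E\|w^+-w^*\|^2\le\|w-w^*\|^2-2\tilde\eta\Delta-\frac{\tilde\eta}LH+L\tilde\eta\,\mathbb E\|X-w\|^2+\mathbb E\|w^+-w\|^2.$$

By Lemma 1, the last two terms total at most $(L\tilde\eta^3+2\tilde\eta^2)H+\tilde\eta C$. Since $L\tilde\eta\le\frac13$, we have $L\tilde\eta^3+2\tilde\eta^2\le\tilde\eta/L$, so the terms in $H$ can be dropped. Also $\Delta\ge\frac\mu2\|w-w^*\|^2$. With $q=1-\frac{\mu\tilde\eta}2$, which is positive because $\mu\le L$, this leaves

$$\mathbb E\|w^+-w^*\|^2\le q\|w-w^*\|^2-\tilde\eta\Delta+\tilde\eta C.$$

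Take total expectations, multiply by $\theta_r=q^{-(r+1)}$ and sum over $0\le r\le R$. The distances telescope, and Jensen's inequality gives

$$\mathbb E\big[\mathcal L(\bar w^{(R)})-\mathcal L(w^*)\big]\le\frac{\mathcal A^2}{\tilde\eta W_R}+C. \tag{10}$$

Finally, $\mu\tilde\eta R\ge1$ implies $e^{\mu\tilde\eta R/2}\ge\frac32$, so

$$\tilde\eta W_R=\frac2\mu\big(q^{-(R+1)}-1\big)\ge\frac2\mu\big(e^{\mu\tilde\eta R/2}-1\big)\ge\frac2{3\mu}e^{\mu\tilde\eta R/2}.$$

This proves (2). ∎

### B.2 General Convex Case

The derivation of (10) is valid for $\mu=0$, and then $W_R=R+1$. This proves (3). ∎

### B.3 Nonconvex Case

Take $z=w$, and put $G=\|\nabla\mathcal L(w)\|^2$ and $V=\frac{\sigma^2}{MK}+\frac{\zeta^2}M$. By Assumptions 1 and 3, estimate (8) and the condition $L^2\tilde\eta^2(1+\beta^2/M)\le\frac1{36}$,

$$H\le L^2\,\mathbb E\|X-w\|^2\le\frac{H+G}{36}+L^2\tilde\eta^2V,\qquad\text{so}\qquad 35H\le G+36L^2\tilde\eta^2V. \tag{11}$$

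Apply (5) to $\mathcal L$, and use (7) and (9). Then use $-\langle\nabla\mathcal L(w),h\rangle\le\frac14G+\|h\|^2$ and $L\tilde\eta\le\frac16$, and finally (11):

$$\begin{aligned}
\mathbb E\,\mathcal L(w^+)-\mathcal L(w)
&\le-\tilde\eta G-\tilde\eta\,\mathbb E\langle\nabla\mathcal L(w),h\rangle+L\tilde\eta^2\Big(H+G+\frac{\sigma^2}{M^2K}\Big)\\
&\le-\frac7{12}\tilde\eta G+\frac76\tilde\eta H+\frac{L\tilde\eta^2\sigma^2}{M^2K}\\
&\le-\frac{11}{20}\tilde\eta G+\frac65L^2\tilde\eta^3V+\frac{L\tilde\eta^2\sigma^2}{M^2K}\ \le\ \frac{\tilde\eta}2(C-G).
\end{aligned}$$

Take total expectations, sum over $0\le r\le R$ and use $\mathcal L\ge\mathcal L^*$. The average of $\mathbb E\|\nabla\mathcal L(w^{(r)})\|^2$ is then at most $\frac{2\mathcal B}{\tilde\eta(R+1)}+C$, which proves (4). ∎

## C Theoretical Analysis of the Heterogeneity Term

This appendix concerns the printed form of [1, Theorem 1] and is not used in the proof above. The example is a two-client quadratic of the kind simulated in [3].

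**Proposition 1.** *There is a two-client problem such that, for each $R\ge6L/\mu$ and all sufficiently large $K$, the printed strongly convex bound of [1] fails for every $\tilde\eta\in[\frac1{\mu R},\frac1{6L}]$.*

*Proof.* On $\mathbb R$, take $\mathcal L_1(x)=\frac12x^2+x$ and $\mathcal L_2(x)=x^2-x$, with exact gradients and $w^{(0)}=0$. Both functions are strongly convex with $\mu=1$ and smooth with $L=2$. We have $\mathcal L(x)=\frac34x^2$, $w^*=0$, $\zeta_*=1$ and $\mathcal A=\sigma=0$. The printed bound equals $18\tilde\eta^2/K$, which tends to $0$ as $K\to\infty$.

Visits to the two clients apply the maps

$$x\mapsto(1-\eta)^K(x+1)-1,\qquad x\mapsto(1-2\eta)^K\big(x-\tfrac12\big)+\tfrac12 ,$$

where $\eta=\tilde\eta/(2K)$. As $K\to\infty$, their slopes tend to $p$ and $p^2$, with $p=e^{-\tilde\eta/2}$, uniformly for $\tilde\eta\in[\frac1R,\frac1{12}]$. A round averages the two compositions, so its limiting map is

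$$w\mapsto p^3w+\tfrac14(1+p)(1-p^2)-\tfrac12(1+p^2)(1-p)=p^3w-\tfrac14(1-p)^3.$$

In the limit, $w^{(r)}\le-\frac14(1-p)^3$ for $1\le r\le R$. These iterates carry at least half of the weight, so $\bar w^{(R)}\le-\frac18(1-p)^3$. Hence, for large $K$, the error $\mathcal L(\bar w^{(R)})-\mathcal L(w^*)$ is bounded away from zero uniformly in $\tilde\eta$. ∎

With $\theta_r=1$, the same example violates the printed general convex bound at any fixed $\tilde\eta$ once $K$ is large. Read literally, however, that statement asks only for *some* $\tilde\eta\le\frac1{6L}$, with no lower limit. This is true for every $K$, as we see by fixing the problem, $K$ and $R$ and letting $\tilde\eta\to0$.

- If $\mathcal A>0$ or $\sigma>0$, then eventually $\frac{L\tilde\eta^2\zeta_*^2}M\le\frac{2\mathcal A^2}{\tilde\eta R}+\frac{10\tilde\eta\sigma^2}{M^2K}$. So (3) implies the printed bound.
- If $\mathcal A=\sigma=0$, induction on the steps keeps all iterates within $O(\tilde\eta\zeta_*)$ of $w^*$. By (9) with $z=w^*$, each global update has second moment $O(\tilde\eta^4\zeta_*^2)$. By (5) the error is also $O(\tilde\eta^4\zeta_*^2)$, which is eventually at most $18L\tilde\eta^2\zeta_*^2/(MK)$.

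## D Extensions and Limitation

**Number of passes.** The proof uses only that each pass follows a uniform permutation drawn independently of the samples. With $P$ such passes, Theorem 1 holds with $PMK$ in place of $M^2K$. The case $P=1$ gives the SFL upper bounds of [3, 4] with smaller constants.

**Partial participation.** Suppose that only $\pi_1,\dots,\pi_S$ take part, with $S<M$, that the passes are their $S$ rotations, and that $\tilde\eta=SK\eta$. The client $I$ is still uniform, and (8) holds with $S$ in place of $M$ in the denominators. The bracket in the proof of (9) gains the term $\frac1S\sum_{j\le S}u_{\pi_j}$, whose second moment is $\frac{M-S}{S(M-1)}\zeta_z^2$. Thus (2) and (3) hold with $S$ in place of $M$ and the additional term $2\tilde\eta\frac{M-S}{S(M-1)}\zeta_*^2$.

**Limitation.** Like the analysis in [1], ours concerns the update (1) with a random client order. It does not cover a fixed order, as displayed in Algorithm 1 of [1], or the alignment losses of their GLAM module.
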